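# Energy Bounds for Goal Banning When the Costlier Agent Has Priority

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask what is gained by letting the agent that needs *more* energy keep a contested goal, which is one of the priority rules of Beaver and Malikopoulos. We study this rule on its own. Each of $N$ resting agents claims the cheapest of $N$ fixed goals from which it is not banned, conflicts are settled before departure, and costs are unconstrained double-integrator energies. For independent samples from positive Lipschitz densities on the unit square, and any $\delta>0$, the longest trip is with high probability at most $(1+\delta)r^*+C(r^*)^2+CN^{-1/3}\log N$, where $r^*$ is its minimum over all assignments. The rule therefore asymptotically minimizes the largest individual energy when $N^{-1/3}\log N\ll r^*\ll1$. We also prove a deterministic version for point sets close to such densities. For uniform samples, the expected total energy is $O(N^{1/3}\log^2N)$ on the square and $O(\log^4N)$ on a circle, whereas priority by agent index costs $\Omega(\sqrt N)$ in both cases.

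## 1. INTRODUCTION

### 1.1 Motivation

A large swarm is governed by simple rules acting between individuals, and the effect of such a rule on the whole swarm can be hard to predict. Formation building is an example. Agents that choose their own goals will sometimes choose the same one, and a rule must decide who gives way. Since each agent carries a limited battery, the largest individual energy matters as well as the total.

Beaver and Malikopoulos [1] settle these conflicts by permanently banning the loser from the goal. To select the winner, they compare neighborhood sizes, then energies, then indices. The energy comparison has an unusual direction: the goal goes to the agent for which it is more expensive. Each such decision looks wasteful. We ask what the rule does when it is applied repeatedly throughout a large swarm.

### 1.2 Related Work

The analysis in [1] concerns convergence and does not compare the energy with the optimum. Bang et al. [2] allow an arbitrary priority function. They leave open how energy depends on the initial positions, the formation, and the sensing distance.

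Claiming and banning is a form of the deferred acceptance algorithm of Gale and Shapley [3]. In the geometric stable matchings of Holroyd et al. [4], both sides prefer near partners, and edge lengths have heavy tails. Holroyd, Janson, and Wästlund [5] contrast these with "altruistic" matchings, which are defined by minimizing the longest edges. In our setting, agents prefer near goals and goals prefer far agents. To our knowledge, this geometric matching has not been analyzed.

Priority by index gives greedy online matching. For uniform points on a line, its total distance is within a constant factor of optimal [6]. We show that its energy behaves very differently.

For uniform points in the square, the optimal sum of squared distances has order $\log N$ [7, 8]. The optimal longest trip has order $N^{-1/2}\log^{3/4}N$ [9]; see also [10, 11]. Auctions [12] and message passing [13] solve assignment problems for general costs by updating prices or other messages. The rule studied here only compares the costs of two claimants.

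This paper contributes (1) a deterministic bound on the longest trip for point sets close to positive Lipschitz densities, (2) a smaller error term for random points, (3) optimality up to logarithmic factors for uniform points on a circle, and (4) lower bounds for index priority with uniformly placed agents. These results concern the ban mechanism in isolation, not the complete controller of [1].

### 1.3 Organization of This Paper

Section 2 defines the process. Section 3 reduces its analysis to an expansion inequality and proves the deterministic bound. Section 4 treats random points, Section 5 compares the two priority rules, and Section 6 concludes.

## 2. PROBLEM FORMULATION

We consider $N\ge2$ planar agents with dynamics $\ddot{\mathbf p}=\mathbf u$, and $N$ fixed goals. We identify them with their initial positions, which form the sets $\mathcal A$ and $\mathcal G$. Each agent starts at rest and must be at rest at its goal at a common time $T$. The least value of $\frac12\int_0^T|\mathbf u|^2dt$ for a trip from $a$ to $g$ is attained by a cubic and equals
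$$E(a,g)=6|a-g|^2/T^3 .$$
As in the assignment stage of [1], this cost ignores speed, control, and collision constraints. We write $|\cdot|$ for Euclidean length and for area, and $\#$ for cardinality.

**Definition 1.** For a bijection $\sigma:\mathcal A\to\mathcal G$, let
$$r(\sigma)=\max_a|a-\sigma(a)|,\qquad J(\sigma)=\sum_a|a-\sigma(a)|^2 .$$
Their minima over all bijections are $r^*$ and $J^*$.

Up to the factor $6/T^3$, the largest individual energy is $r^2$ and the total energy is $J$.

**Definition 2.** In the *ban process*, each agent has a set of banned goals, initially empty, and *claims* its nearest unbanned goal. While two agents claim the same goal, any such pair is selected, and the one with lower priority is banned from that goal. Under *energy priority*, the agent with the larger $E(a,g)$ wins. Under *index priority*, the agent with the larger index wins.

We denote the resulting costs by $r_{\rm en},J_{\rm en}$ and $r_{\rm id},J_{\rm id}$. Our bounds hold simultaneously for all orders of selecting conflicts. Unlike in [1], an agent optimizes only its own choice, and a single priority indicator is used.

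**Assumption 1.** All agent–goal distances are distinct, and all conflicts are settled before departure.

Distances are almost surely distinct in our random models. Remark 1 gives a sensing horizon that suffices to detect every conflict.

**Assumption 2.** The probability densities $\mu,\nu$ on $Q=[0,1]^2$ are $K$-Lipschitz and take values in $[1/K,K]$.

These densities describe the swarm and the formation, respectively. They may depend on $N$, provided that $K$ is fixed.

### 2.1 Preliminaries

Let $W_\infty(\mu,\nu)$ be the least $b$ for which some coupling of $\mu$ and $\nu$ is supported on pairs at distance at most $b$. Let $\mu_N,\nu_N$ be the empirical measures of $\mathcal A,\mathcal G\subset Q$, and consider the condition
$$W_\infty(\mu,\mu_N)\le\beta,\qquad W_\infty(\nu,\nu_N)\le\beta. \tag{1}$$
We use three known facts.

**Fact 1** ([10, Section 1.3]). Under (1), there are maps $\tau_{\mathcal A}:Q\to\mathcal A$ and $\tau_{\mathcal G}:Q\to\mathcal G$ that send $\mu$ to $\mu_N$ and $\nu$ to $\nu_N$, and move each point by at most $\beta$.

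**Fact 2** ([10, Theorem 1.1]). For independent samples under Assumption 2, condition (1) holds with $\beta=CN^{-1/2}\log^{3/4}N$ with probability at least $1-CN^{-2}$, where $C=C(K)$.

**Fact 3** (matrix Chernoff bound). Let $v_1,\dots,v_N$ be i.i.d. vectors in a separable Hilbert space with $\|v_1\|^2\le L$. If $M\ge\max\{L,\,N\|\mathbb E\,v_1\otimes v_1\|\}$, then
$$\mathbb P\Big(\Big\|\sum_i v_i\otimes v_i\Big\|>3M\Big)\le4Ne^{-M/L}.$$
This is [14, Theorem 7.2.1] after raising the top eigenvalue of the mean to $M$, which gives intrinsic dimension at most $N+1$. Finite-rank projections extend it to Hilbert space.

Throughout, $\rho$ is a fixed smooth radial probability density supported in the unit disk, and $\rho_\ell(x)=\ell^{-2}\rho(x/\ell)$.

## 3. Goal Assignment under Energy Priority

Let $d(a)$ be the length of the final trip of agent $a$, and $d(g)$ the length of the trip ending at goal $g$.

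**Lemma 1 (Bans).** *Under either priority, the process ends with a bijection, and some goal is never banned. If $|a-g|<d(a)$, then the final owner of $g$ has priority over $a$ at $g$. Under energy priority, this means $d(g)>|a-g|$.*

*Proof.* The highest-priority claimant of a goal leaves only when a higher one arrives. Thus a claimed goal stays claimed, and the last two assertions follow. No agent can be banned from all $N$ goals, since the other $N-1$ agents would then claim them all. Bans are never repeated, so the process ends with a bijection.

If any ban occurs, then just before the last one two agents share a goal, and some goal is unclaimed. That goal has never been claimed, so it is never banned. ∎

Next, we describe the pairs of sets that Lemma 1 produces.

**Definition 3.** A pair $S\subset\mathcal A$, $U\subset\mathcal G$ *avoids* an interval if no distance between $S$ and $U$ lies in that interval. Its *slack* is $\Sigma=N-\#S-\#U$.

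**Lemma 2 (Level Sets).** *Let $0\le s_0<\dots<s_m$. Under energy priority, let $n_j=\#\{a:d(a)>s_j\}$.*

*(a) For each $j\ge1$, some pair avoiding $(s_{j-1},s_j]$ has $\#S=n_j$ and $\#U=N-n_{j-1}$.*

*(b) If every pair avoiding $(s_0,s_1]$ has $\Sigma\ge0$, then $n_1<N$.*

*(c) Let $0<\gamma<1$ and $m>1+2\gamma^{-1}\log N$. If every pair avoiding one of the intervals $(s_{j-1},s_j]$ satisfies*
$$\Sigma\ge\gamma\min\{N-\#S,\ N-\#U\}, \tag{2}$$
*then $r_{\rm en}\le s_m$.*

*Proof.* For (a), take $S=\{a:d(a)>s_j\}$ and $U=\{g:d(g)\le s_{j-1}\}$, and apply Lemma 1.

For (b), let $g$ be a goal that is never banned. The pair $(\mathcal A,\{g\})$ has slack $-1$, so some agent $a$ has $|a-g|\le s_1$. Hence $d(a)\le s_1$.

For (c), suppose that $n_m\ge1$. By (a),
$$n_{j-1}-n_j\ge\gamma\min\{N-n_j,\ n_{j-1}\}.$$
Whichever term is the minimum, the ratios $o_j=(N-n_j)/n_j$ satisfy $o_{j-1}\le(1-\gamma)o_j$. Therefore $o_1\le Ne^{-\gamma(m-1)}<1/N$. This forces $n_1=N$, contrary to (b). ∎

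Inequality (2) is Hall's marriage condition with a surplus, for trips whose lengths lie in a narrow interval. We will prove it for lengths only slightly larger than $W_\infty(\mu,\nu)$.

### 3.1 Continuum Analysis

**Definition 4.** For $s>0$ and measurable $\hat S,\hat U\subset Q$, let $B_x=Q\cap B(x,5s)$ and
$$X=\sup_{|e|=1}|\hat S\cap(\hat U-se)|,\qquad \Gamma=\frac1{s^2}\int_Q\min\{|B_x\setminus\hat S|,\ |B_x\setminus\hat U|\}\,dx .$$

The quantity $X$ measures how far the two regions are from avoiding the distance $s$. The quantity $\Gamma$ measures how far $Q$ is from being locally filled by one of them.

**Lemma 3 (Expansion).** *Under Assumption 2, for each $\delta\in(0,1]$ there are $\eta,c_0,\bar s\in(0,1/20]$, depending only on $K$ and $\delta$, with the following property. If $(1+\delta)W_\infty(\mu,\nu)\le s\le\bar s$ and $X\le\eta\Gamma$, then*
$$1-\mu(\hat S)-\nu(\hat U)\ge c_0\,s\min\{1-\mu(\hat S),\ 1-\nu(\hat U)\}.$$

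*Proof.* Constants $C$ depend only on $K$ and $\delta$. Put
$$f=1_{\hat S},\quad u=1_{\hat U},\quad I=\hat S\cap\hat U,\quad Z=Q\setminus(\hat S\cup\hat U),$$
$$z=1-f-u=1_Z-1_I,\qquad \Delta=|Z|+|I|+X,\qquad \lambda=s^{1/4}.$$
Extend functions on $Q$ by even reflection to the torus $\mathbb T=\mathbb R^2/(2\mathbb Z)^2$. For all $x$ and unit vectors $e$,
$$u(x+se)-u(x)\le z(x)+f(x)u(x+se). \tag{3}$$

*Step 1: translations.* Applying (3) with $\pm e$ gives
$$\int_{Q\cap(Q-se)}|u(x+se)-u(x)|\,dx\le2\Delta .$$
Let $|v|\le s$, and write $v=se'+se''$ with unit vectors $e',e''$. Suppose that $x,x+v\in Q$, and let $e_0$ be the inward unit diagonal at the corner nearest to $x$. The six steps $se_0,se_0,se',se'',-se_0,-se_0$ lead from $x$ to $x+v$ within $Q$. Summing over the steps and the four corners gives
$$\int_{Q\cap(Q-v)}|u(x+v)-u(x)|\,dx\le48\Delta .$$

Folding $\mathbb T$ onto $Q$ does not increase distances. Hence the integral of $|u(x)-u(y)|$ over pairs in $\mathbb T$ with $|x-y|\le s$ is at most $Cs^2\Delta$. For $|v|\le s/2$, compare both $u(x)$ and $u(x+v)$ with the average of $u$ on $B(x,s/2)$. Subdividing longer vectors, we obtain
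$$\|u(\cdot+v)-u\|_{L^1(\mathbb T)}\le C(1+|v|/s)\Delta\quad\text{for all }v. \tag{4}$$

For any $B\subset Q$ of positive area, the inclusion $B\setminus\hat S\subset Z\cup\hat U$ gives
$$\min\{|B\setminus\hat S|,|B\setminus\hat U|\}\le|B\cap Z|+\frac1{|B|}\iint_{B\times B}|u(y)-u(y')|\,dy\,dy'.$$
Integrate this with $B=B_x$, and also apply it with $B=Q$. By (4),
$$\Gamma\le C\Delta,\qquad \min\{1-\mu(\hat S),\,1-\nu(\hat U)\}\le C\Delta/s. \tag{5}$$

*Step 2: equilateral triangles.* Let $\omega:Q\to[0,K]$ have Lipschitz constant at most $C\lambda/s$. We claim that
$$\int_Q\omega z\ge\frac13\int_{Z\cup I}\omega-C(\lambda\Delta+X). \tag{6}$$
Fix a Lipschitz partition of unity $\chi_1,\dots,\chi_4$ on $Q$, with $\chi_k$ vanishing within distance $1/4$ of the two sides not containing corner $k$. Let $e,e'$ be the unit vectors at angles $\pm30^\circ$ to the inward diagonal at that corner, so that $|e-e'|=1$.

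Put $I_k=I\cap\operatorname{supp}\chi_k$. The sets $P=I_k+se$ and $P'=I_k+se'$ lie in $Q$. Each of $P\cap P'$, $P\cap\hat S$, $P\cap\hat U$, $P'\cap\hat S$, and $P'\cap\hat U$ has area at most $X$. Therefore
$$\int_Z\chi_k\omega\ge\int_P\chi_k\omega+\int_{P'}\chi_k\omega-5KX\ge2\int_I\chi_k\omega-C(\lambda\Delta+X).$$
Summing over $k$ and using $z=\frac13(1_Z+1_I)+\frac23(1_Z-2\cdot1_I)$ proves (6).

*Step 3: a flux field.* Let $b=W_\infty(\mu,\nu)$. Reflect an optimal coupling into every unit square of the plane, and call the result $\Pi$. For $s\le\ell\le1$, define
$$\xi(x)=\int\!\!\int_0^1\rho_\ell\big(x-y-t(y'-y)\big)\,(y'-y)\,dt\,\Pi(dy,dy').$$
Integration in $t$ gives $\operatorname{div}\xi=\rho_\ell*(\mu-\nu)$. Since $|y'-y|\le b\le s$ and $|\nabla\rho_\ell|\le C\ell^{-3}$,
$$|\xi|\le b\,(\mu+C\ell+Cs/\ell),\qquad|\nabla\xi|\le Cs/\ell .$$
By symmetry, $\xi_i=0$ on the lines $x_i\in\mathbb Z$.

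Taking $\ell=\sqrt s$ and using the Lipschitz bounds on $\mu,\nu$ shows that $|\mu-\nu|\le C\sqrt s$. From now on, take $\ell=s^{3/4}$. Then $|\xi|\le b(\mu+C\lambda)$ and $|\nabla\xi|\le C\lambda$. By (4),
$$\Big|\int_{\mathbb T}u(\mu-\nu)-\int_{\mathbb T}u\operatorname{div}\xi\Big|=\Big|\int_{\mathbb T}(u-\rho_\ell*u)(\mu-\nu)\Big|\le C\lambda\Delta. \tag{7}$$

*Step 4: steps of length $s$.* Take $4n$ equally spaced unit vectors $e$, including the coordinate directions, where $(1+\delta)\cos(\pi/4n)\ge1+\delta/2$. Express $\xi(x)/s$ as a nonnegative combination of two adjacent ones. This defines weights with
$$\xi/s=\sum_ep_e\,e,\qquad|\nabla p_e|\le C\lambda/s,\qquad\psi:=\sum_ep_e\le\frac{\mu+C\lambda}{1+\delta/2}.$$
The function $\psi$ is invariant under the reflections. For small $\bar s$, the weight $\omega=\mu-\psi$ is at least $\delta/(4K)$ and is admissible in Step 2.

A change of variables and (4) give
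$$\sum_e\int_{\mathbb T}p_e(x)\big(u(x+se)-u(x)\big)dx=-\sum_e\int_0^s\!\!\int_{\mathbb T}u(x+te)\,\partial_ep_e(x)\,dx\,dt\ge-\int_{\mathbb T}u\operatorname{div}\xi-C\lambda\Delta .$$
By (3), the left side is at most $\int_{\mathbb T}\psi z+\sum_e\int_{\mathbb T}p_e(x)f(x)u(x+se)\,dx$.

In the last sum, segments $[x,x+se]$ contained in one unit square contribute at most $CX$. Any other segment crosses a line $x_i\in\mathbb Z$ with $e_i\ne0$. On that line $\xi_i=0$, and hence $p_e=0$. Thus $p_e(x)\le C\lambda$. Since
$$f(x)u(x+se)\le1_I(x)+|u(x+se)-u(x)|,$$
these segments contribute at most $C\lambda\Delta$. Together with (7), this yields
$$\int_Qu(\mu-\nu)\ge-\int_Q\psi z-C(\lambda\Delta+X).$$

Finally, $X\le\eta\Gamma\le C\eta\Delta$ by (5). Applying (6),
$$1-\mu(\hat S)-\nu(\hat U)=\int_Q\mu z+\int_Qu(\mu-\nu)\ge\Big(\frac{\delta}{12K}-C\lambda-C\eta\Big)\Delta .$$
Choose $\bar s$ and $\eta$ small, and apply the second inequality in (5). ∎

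### 3.2 The Deterministic Bound

For $S\subset\mathcal A$ and $U\subset\mathcal G$, set $\hat S=\tau_{\mathcal A}^{-1}(S)$ and $\hat U=\tau_{\mathcal G}^{-1}(U)$. Then $\mu(\hat S)=\#S/N$ and $\nu(\hat U)=\#U/N$, so the conclusion of Lemma 3 is (2) with $\gamma=c_0s$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 and condition (1) hold. For every $\delta\in(0,1]$ there is $C=C(K,\delta)$ such that*
$$r_{\rm en}\le(1+\delta)r^*+C(r^*)^2+C\sqrt{\beta\log N}.$$

*Proof.* We may assume that $\beta\le2$. Put $t=\sqrt{\beta\log N}$ and $b=W_\infty(\mu,\nu)$. The triangle inequality gives $b\le r^*+2\beta\le r^*+Ct$. Let $s_0=(1+\delta)b+C_0t$, with $C_0\ge1$ chosen below.

If $2s_0>\bar s$, then $(r^*)^2+t$ is bounded below by a positive constant. The claim then follows from $r_{\rm en}\le\sqrt2$.

Otherwise, set
$$\gamma=c_0s_0,\quad m=\lceil2\gamma^{-1}\log N\rceil+2,\quad w=3\beta,\quad s_j=s_0+2jw .$$
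Since $w\le3t^2/\log N$, a sufficiently large $C_0$ gives
$$s_m-s_0\le Ct^2/s_0\le Ct/C_0\le t. \tag{8}$$
The midpoint $s$ of each interval $(s_{j-1},s_j]$ therefore lies in $[s_0,2s_0]$.

If $(S,U)$ avoids this interval, no points of $\hat S$ and $\hat U$ are at distance $s$, because $w>2\beta$. Hence $X=0$, and Lemma 3 gives (2). Lemma 2(c) yields $r_{\rm en}\le s_0+t$. ∎

For uniformly sampled agents and a square grid of goals filling $Q$, the last term in Theorem 1 is $O(N^{-1/4}\log^{7/8}N)$ with high probability.

**Remark 1.** Suppose that $\bar r$ bounds $r_{\rm en}$ for every order of conflicts. Every partial run can be completed, and an agent's claims only get longer. Two claimants of one goal are therefore always within $2\bar r$ of each other. Thus a sensing horizon $h\ge2\bar r$ detects every conflict.

**Remark 2.** No constant-factor bound holds for arbitrary configurations. Put agents at collinear points $x_0<\dots<x_{N-1}$ with successive gaps $4,3,6,5,\dots,2^j+2,2^j+1,\dots$. Put goals at $x_0-5,x_1,\dots,x_{N-1}$, so that $r^*\le5$.

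Agent $x_0$ claims $x_1$ and expels the agent there. For $i\le N-2$, an expelled agent $x_i$ with $i$ odd next claims $x_{i+1}$. If $i$ is even, it first loses $x_{i-1}$ to agent $x_{i-2}$ and then claims $x_{i+1}$. Thus $r_{\rm en}>2^{(N-1)/2}$. A small perturbation removes equal distances.

## 4. Randomly Placed Agents and Goals

### 4.1 The Square

The intervals in Theorem 1 are wider than the spacing between points. For random points we can use much narrower ones, in which each agent has only about $\log^2N$ possible goals. We split the distance kernel into low and high frequencies, as Bourgain [15] does, and control the high frequencies by matrix sampling in the manner of [16].

**Assumption 3.** All points are independent, with density $\mu$ for agents and $\nu$ for goals.

**Lemma 4 (Sampling).** *Suppose that Assumptions 2 and 3 hold. Let $\eta>0$, $N\ge N_0(K,\eta)$, and*
$$N^{-1/3}\le s\le1/20,\qquad\log^2N\le Nsw\le2\log^2N .$$
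*On the event in Fact 2, except with probability $N^{-3}$, every pair $(S,U)$ avoiding $(s-w,s+w]$ has regions $\hat S,\hat U$ satisfying $X\le\eta\Gamma$.*

*Proof.* Constants $c,C$ depend only on $K$. Both $w/s$ and $\beta/s$ tend to zero uniformly.

Let $k$ be the uniform probability density on the annulus $s-w<|v|\le s+w$, which has area $4\pi sw$. Let $\vartheta$ be the uniform probability measure on the circle of radius $s$. For fixed $\alpha\in(0,1)$, put $k_\alpha=k*\rho_{\alpha s}$ and $\kappa=k-k_\alpha$. Then
$$k_\alpha\le C(\alpha s)^{-2},\qquad|\nabla k_\alpha|\le C(\alpha s)^{-3}.$$
The Fourier transform of $\vartheta$ is the Bessel function $J_0(s|\zeta|)$, and that of $k$ is an average of $J_0(t|\zeta|)$ over $|t-s|\le w$. The bounds $|J_0(t)|\le Ct^{-1/2}$, $|J_0'|\le1$, and $|1-\hat\rho(\zeta)|\le C|\zeta|^{1/2}$ give
$$\|\hat\kappa\|_\infty\le C\sqrt\alpha,\qquad\|\hat\vartheta-\hat k\|_\infty\le C(w/s)^{1/3}. \tag{9}$$

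*Step 1: two probabilistic estimates.* Each exceptional event in this step has probability at most $CN\exp(-c\alpha\log^2N)$. We will use only two values of $\alpha$, both determined by $K$ and $\eta$.

At least a quarter of the annulus about any point of $Q$ lies in $Q$. Chernoff's inequality therefore gives
$$\frac1N\sum_gk(a-g)\ge c\ \text{ for all }a,\qquad\frac1N\sum_ak(a-g)\ge c\ \text{ for all }g. \tag{10}$$

Next, consider the vectors $v_a=\kappa(a-\cdot)\in L^2(\nu)$. They satisfy $\|v_a\|^2\le C/(sw)\le CN/\log^2N$. By (9) and Plancherel's theorem, $\|\mathbb E\,v_a\otimes v_a\|\le C\alpha$. Fact 3 shows that their Gram matrix $H$ has norm at most $C\alpha N$.

Given the agents, the vectors $v'_g=(\kappa(a-g))_{a\in\mathcal A}$ are i.i.d. with second-moment matrix $H$. Given $g$ instead, $(4\pi sw)^2|v'_g|^2$ is a sum of independent variables in $[0,1]$ with total mean at most $C\log^2N$. By Chernoff's inequality, $|v'_g|^2\le CN^2/\log^2N$ for every goal.

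Replace $v'_g$ by zero whenever it exceeds this bound, which only decreases its second-moment matrix. Applying Fact 3 conditionally on the agents, we find that the matrix $(\kappa(a-g))_{a,g}$ has norm at most $C\sqrt\alpha N$. Thus all sets $S'\subset\mathcal A$, $U'\subset\mathcal G$, with $p=\#S'/N$ and $q=\#U'/N$, satisfy
$$\Big|\frac1{N^2}\sum_{S'\times U'}\kappa(a-g)\Big|\le C\sqrt{\alpha pq}. \tag{11}$$

*Step 2: localization.* Fix an avoiding pair, a unit vector $e$, and $x\in Q$. Put
$$Y=\hat S\cap(\hat U-se)\cap B(x,s),\quad Y'=Y+se,\quad m_x=\min\{|B_x\setminus\hat S|,|B_x\setminus\hat U|\}.$$
It suffices to prove that $|Y|\le\eta m_x/2$. Integration over $x$ then gives $\frac\pi4|\hat S\cap(\hat U-se)|\le\frac\eta2\Gamma$. We consider two cases, using a constant $\theta$ chosen in the first.

*Case 1: $m_x\le\theta s^2$.* Suppose that $m_x=|B_x\setminus\hat U|$. The other possibility is symmetric, with $Y'$ in place of $Y$.

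Let $S'=\tau_{\mathcal A}(Y)\subset S$, and let $U'$ consist of the goals $g$ with $k(a-g)>0$ for some $a\in S'$. These goals are outside $U$, so $\tau_{\mathcal G}^{-1}(U')\subset B_x\setminus\hat U$. Hence $q\le Km_x$, while $p\ge|Y|/K$. By (10) and (11),
$$cp\le\frac1{N^2}\sum_{S'\times U'}k(a-g)\le C(\alpha s)^{-2}pq+C\sqrt{\alpha pq}.$$
If $\theta$ is a small enough multiple of $\alpha^2$, the first term on the right is at most $cp/2$. Then $p\le C\alpha q$, so $|Y|\le C\alpha m_x$. Fix $\alpha$ with $C\alpha\le\eta/2$, and then fix $\theta$.

*Case 2: $m_x>\theta s^2$.* Suppose, for a contradiction, that $|Y|\ge\theta's^2$, where $\theta'=\eta\theta/2$. We first show that
$$\iint1_Y(y)1_{Y'}(y+v)\,\vartheta(dv)\,dy\ge c_*s^2 \tag{12}$$
for some $c_*=c_*(\theta')>0$.

After a similarity, we may take $s=1$, $x=0$, and $e=(1,0)$. Consider
$$F(\phi)=\iint\phi(y)\phi(y+v-e)\,\vartheta(dv)\,dy$$
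on the weakly compact subset of $L^2$ defined by $0\le\phi\le1_{B(0,1)}$ and $\int\phi\ge\theta'$. On this set, weak convergence gives bounded pointwise convergence of Fourier transforms. Since $\hat\vartheta$ vanishes at infinity, Plancherel's theorem shows that $F$ is weakly continuous. The autocorrelation of $\phi$ is nonnegative, continuous, and positive at zero, so the points $v$ near $e$ make $F(\phi)$ positive. Compactness proves (12).

Now let $S'=\tau_{\mathcal A}(Y)\subset S$ and $U'=\tau_{\mathcal G}(Y')\subset U$. Their preimages lie in $B_x$, so $p,q\le Cs^2$. For a new value of $\alpha$, the gradient bound on $k_\alpha$, (9), and (12) give
$$\frac1{N^2}\sum_{S'\times U'}k_\alpha(a-g)\ge\frac1{K^2}\iint_{Y\times Y'}k_\alpha(\tau_{\mathcal A}y-\tau_{\mathcal G}y')\,dy\,dy'\ge\frac{s^2}{K^2}\Big(c_*-C\sqrt\alpha-C(w/s)^{1/3}-\frac{C\beta}{\alpha^3s}\Big).$$
However, $k(a-g)=0$ on $S'\times U'$, so (11) bounds the left side by $C\sqrt\alpha\,s^2$. Taking $\alpha$ small and then $N$ large gives a contradiction. ∎

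We can now prove the main result.

**Theorem 2.** *Under Assumptions 1–3, for every $\delta\in(0,1]$ there is $C=C(K,\delta)$ such that, with probability at least $1-CN^{-2}$,*
$$r_{\rm en}\le(1+\delta)r^*+C(r^*)^2+CN^{-1/3}\log N .$$
*In particular, let the densities vary with $N$, with $K$ fixed. If $b=W_\infty(\mu,\nu)\to0$ and $bN^{1/3}/\log N\to\infty$, then $r_{\rm en}/r^*\to1$ in probability.*

*Proof.* We may assume that $N$ is large and work on the event in Fact 2. Repeat the proof of Theorem 1 with
$$t=N^{-1/3}\log N,\qquad w=\frac{\log^2N}{Ns_0}.$$
We again have $\beta\le Ct$ and $w\le t^2/\log N$, so (8) holds. The intervals are deterministic, there are at most $N$ of them, and their midpoints lie in $[s_0,2s_0]$.

Apply Lemma 4 to each interval, with $\eta$ from Lemma 3. Except with probability $N^{-2}$, every avoiding pair has $X\le\eta\Gamma$. Lemmas 3 and 2(c) then give $r_{\rm en}\le s_0+t$, as before.

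The last assertion follows because $|r^*-b|\le2\beta$ and $\delta$ is arbitrary. ∎

### 4.2 Ring Formations

When $\mu=\nu$, the last term in Theorem 2 dominates. On a circle we can obtain the optimal power of $N$ even for equal uniform densities. The proof uses the translation averaging of Coulhon and Saloff-Coste [17] and a dyadic decomposition in the spirit of [7].

**Theorem 3.** *Under Assumption 1, let all agents and goals be independent and uniform on a circle of length one. With probability at least $1-CN^{-2}$,*
$$r_{\rm en}\le CN^{-1/2}\log^2N,$$
*where $C$ is an absolute constant.*

*Proof.* Chord length increases with arc distance and is bounded by it, so we may use arc distance. Let $N$ be large. Divide the circle into $n=\lfloor N/\log^4N\rfloor$ equal half-open cells indexed by $\mathbb Z_n$, and put $M=N/n$. Let $L$ be a large absolute constant, and consider integers $q\in[\sqrt n,L\sqrt n]$.

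Let $\zeta(t)$ be the number of agents in cell $t$ minus the number of goals in cell $t+q$. For $2^l\le n/(2q)$, define
$$\zeta_l(t)=4^{-l}\sum_{0\le i,j<2^l}\zeta(t+i+2qj).$$
The $4^l$ cells in this sum are distinct. By Chernoff's inequality, with probability at least $1-N^{-2}$, every cell contains between $M/2$ and $2M$ points of each type, and
$$|\zeta_l(t)|\le C2^{-l}\sqrt{M\log N}\quad\text{for all }q,l,t. \tag{13}$$

Let nonempty sets $S,U$ avoid $((q-1)/n,(q+2)/n]$. Let $\mathcal X$ be the set of cells meeting $S$, and put
$$\mathcal Y=\mathcal X+\{-q,q,q+1\},\quad D=\#\mathcal Y-\#\mathcal X,\quad k=\min\{\#\mathcal X,\,n-\#\mathcal X\}.$$
No goal of $U$ lies in a cell of $\mathcal Y$, so $k\ge1$. Any two of the three translates forming $\mathcal Y$ differ in at most $2D$ cells. Hence, for $i,j\ge0$,
$$\#\big(\mathcal X\,\triangle\,(\mathcal X+i+2qj)\big)\le2(i+j)D. \tag{14}$$

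Put $\theta=\sqrt{2k/n}\le1$. At least $\theta^2n=2k$ integers $v\in[0,\theta n)$ satisfy $(v\bmod2q)<2q\theta$. Let $\mathcal X'$ be the smaller of $\mathcal X$ and its complement. The overlaps of $\mathcal X'$ with all its translates sum to $k^2$, so one of these $v$ gives an overlap of at most $k/2$. For this $v$, the left side of (14) is at least $k$, while $i+j\le5q\theta/2$. Therefore
$$k\le5qD,\qquad k\le50q^2D^2/n. \tag{15}$$

The function $\zeta_{l+1}$ averages the translates of $\zeta_l$ by $2^l\{0,1,2q,2q+1\}$. By (13) and (14),
$$\Big|\sum_{\mathcal X}(\zeta_{l+1}-\zeta_l)\Big|\le CD\sqrt{M\log N}.$$
For the largest $l$, use $2^l>n/(4q)$, $\sum_{\mathbb Z_n}\zeta_l=0$, and $k\le5qD$ to obtain $|\sum_{\mathcal X}\zeta_l|\le CL^2D\sqrt{M\log N}$. Since $M\ge\log^4N$, summing over $l$ gives $|\sum_{\mathcal X}\zeta|\le MD/6$.

The $D$ cells of $\mathcal Y\setminus(\mathcal X+q)$ contain at least $MD/2$ goals. Consequently $\Sigma\ge MD/3\ge M/3$. By (15) and $q^2\ge n$,
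$$\min\{N-\#S,\,N-\#U\}\le\Sigma+2Mk\le903\,q^2\Sigma^2/N. \tag{16}$$

Now take $q_j=\lceil\sqrt n\rceil+3j$ and $s_j=(q_j+2)/n$, and let $m$ be the last index with $q_m\le L\sqrt n$. All avoiding pairs have nonnegative slack, so $n_1<N$ by Lemma 2(b).

Suppose that $n_m\ge1$. Then the sets in Lemma 2(a) are nonempty for $2\le j\le m$. With $\Phi(y)=\sqrt y-\sqrt{N-y}$, inequality (16) gives
$$\Phi(n_{j-1})-\Phi(n_j)\ge\frac{n_{j-1}-n_j}{2\sqrt{\min\{n_{j-1},N-n_j\}}}\ge\frac{\sqrt N}{62\,q_j}.$$
The range of $\Phi$ has length $2\sqrt N$, so $\sum_{j=2}^m1/q_j\le124$. But this sum tends to $\frac13\log L$, which is a contradiction for large $L$. Thus $r_{\rm en}\le s_m\le C/\sqrt n$. ∎

## 5. Comparison with Index Priority

Next, we show that the bounds above depend on the choice of priority.

**Theorem 4.** *Under Assumption 1, let the agents be independent and uniform on $Q$, and let the goals in $Q$ be independent of the agents. Put $\phi(x)=\cos\pi x_1$. Then, for an absolute $c>0$,*
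$$\mathbb E\,r_{\rm id}^2\ge\frac16,\qquad\mathbb EJ_{\rm id}\ge c\Big(\sqrt N+\Big|\mathbb E\sum_g\phi(g)\Big|\Big).$$
*In the setting of Theorem 3, $\mathbb EJ_{\rm id}\ge c\sqrt N$.*

*Proof.* By Lemma 1, the outcome is obtained by letting the agents take their nearest free goals in decreasing order of index. The last agent is independent of its goal. Its mean squared trip is therefore at least $1/6$, the total variance of a uniform point in $Q$. In particular, $V:=\mathbb EJ_{\rm id}\ge1/6$.

Reveal the goals first and then the agents in this order. At a given step, let $P(x)$ be the free goal nearest to $x$, and let $D(x)=|x-P(x)|$. Almost everywhere, $\nabla(D^2/2)=x-P(x)$. The normal derivative of $\phi$ vanishes on $\partial Q$, so
$$\int_Q\nabla\phi(x)\cdot(P(x)-x)\,dx=\frac12\int_QD^2\,\partial_1^2\phi .$$
By Taylor's formula, the increment $\phi(P(a))-\phi(a)$ has conditional mean at most $\pi^2\int_QD^2$ in absolute value. Its conditional second moment has the same bound.

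These increments sum to $W=\sum_g\phi(g)-\sum_a\phi(a)$. Subtracting their conditional means leaves orthogonal martingale differences. Hence
$$\mathbb E|W|\le\pi^2V+\pi\sqrt V\le CV .$$

On the other hand, $\mathbb E|W|\ge|\mathbb EW|=|\mathbb E\sum_g\phi(g)|$. The sum $W_0=\sum_a\phi(a)$ is centered and independent of the goals, so also $\mathbb E|W|\ge\frac12\mathbb E|W_0|$. Since $\mathbb EW_0^2=N/2$ and $\mathbb EW_0^4\le CN^2$, Hölder's inequality gives $\mathbb E|W_0|\ge c\sqrt N$.

On the circle, apply the same argument with arc distance and $\phi(t)=\cos2\pi t$. Here $V\ge1/12$, and arc and chord distances differ by a factor of at most $\pi/2$. ∎

As an example, take uniform agents and the goal density $\nu(x)=1+\varepsilon\cos\pi x_1$, where $0\le\varepsilon\le1/2$. The map $x_1\mapsto x_1+(\varepsilon/\pi)\sin\pi x_1$ sends $\nu$ to the uniform density, so $W_\infty(\mu,\nu)\le\varepsilon/\pi$. Also, $\mathbb EW=N\varepsilon/2$. Theorems 2 and 4 give
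$$\mathbb EJ_{\rm en}\le C\big(N\varepsilon^2+N^{1/3}\log^2N\big),\qquad\mathbb EJ_{\rm id}\ge c\big(N\varepsilon+\sqrt N\big).$$
By Cauchy–Schwarz, every assignment satisfies $J\ge cW^2/N$. Thus $\mathbb EJ^*\ge cN\varepsilon^2$ in this example, and $\mathbb EJ^*\ge c$ on the circle. Table 1 collects the bounds.

**Table 1.** Expected total cost $J$ for uniformly placed agents.

| Goals | Optimum | Energy priority | Index priority |
|---|---|---|---|
| Circle, uniform | $\Omega(1)$ | $O(\log^4N)$ | $\Omega(\sqrt N)$ |
| Square, uniform | $\Theta(\log N)$ [7, 8] | $O(N^{1/3}\log^2N)$ | $\Omega(\sqrt N)$ |
| Square, $N^{-1/3}\log N\le\varepsilon\le1/2$ | $\Theta(N\varepsilon^2)$ | $\Theta(N\varepsilon^2)$ | $\Omega(N\varepsilon)$ |

## 6. Conclusion

We analyzed goal banning before departure when the costlier agent wins each conflict. For independent samples from positive Lipschitz densities on the square, the rule asymptotically minimizes the largest unconstrained energy when $N^{-1/3}\log N\ll r^*\ll1$. For uniform points on a circle, its expected total energy is optimal up to logarithmic factors, while index priority loses a power of $N$.

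We do not know whether the additive terms in Theorems 1 and 2 are sharp. In particular, the expected total cost for uniform points in the square is only known to lie between the orders $\log N$ and $N^{1/3}\log^2N$. Our constants are not optimized, so the bounds say little about small teams. Extending the analysis to the neighborhood-size indicator, to bans issued during motion, and to the cost of collision avoidance remains open.
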